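\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ez}{\mathbb{E}_0}
\newcommand{\Eo}{\mathbb{E}_1}
\newcommand{\Dkl}{D_{\mathrm{KL}}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Sequential Change-Point Detection from the Moments of a Dependent Stream:\\
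Minimax Delay and the Fisher-Information Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The in-control behaviour of a stream is specified only by the moment matrix, known to a
tolerance, of the stochastic polynomials of degree $d$ built on a feature dictionary. Neither
independence nor conditional moments are assumed. For an arbitrary dictionary and a mixing
post-change process, the first-order minimax delay at run length $\gamma$ and degree proportional
to $\ln\gamma$ is $\sup_t(\ln\gamma-td)/I(t)$, where the convex curve $I$ is the value of a
concave programme. Moments of fixed order never give a logarithmic delay. When the moments are
those of Gaussian white noise, the classical delay $(\ln\gamma)/D$ is attainable if and only if
their order is asymptotically at least $(\cI/2D)\ln\gamma$, where $D$ and $\cI$ are the relative
entropy rate and the relative Fisher information rate of the change. The two sides of the
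logarithmic Sobolev inequality thus measure the two resources of a detector, observations and
moments. For Gaussian changes of mean and spectrum the delay has a closed form, which persists
when the moments are known exactly at all lags.
\end{abstract}

\section{Introduction}

\subsection{The problem}

A stream $x_1,x_2,\dots$ is monitored for a change at an unknown time $\tau$, and the mean time
to a false alarm must be at least $\gamma$. With known laws the best delay is asymptotically
$(\ln\gamma)/D$, where $D$ is the relative entropy per observation \citep{lorden,lai}.

\citet{zab}, following Kunchenko's method of stochastic polynomials, builds detectors from the
means and covariances of a dictionary of features. Their exponential run-length bound uses two
further ingredients: independence, and a tilt root computed from the in-control law. The first
open question of that paper is whether the moments of the dictionary still determine such a root
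for a dependent stream.

Behind that question is a more basic one. Independence is an infinite list of moment identities,
so a description that is really finite cannot contain it. Suppose that all that is known in
control is a finite list of mixed moments across time. How fast can a change be detected, and how
long must the list be before nothing is lost? This paper answers both questions to first order,
over all stopping rules.

\subsection{Contributions}

\begin{itemize}
\item \emph{One curve measures what moments of a given order can certify.} A sum of squares of
stochastic polynomials of degree $an$ in $n$ observations, with in-control mean one, can be made
as large as $\exp\{n\inf_t(I(t)+at)\}$ on typical post-change samples and, to exponential order,
no larger (Theorem~\ref{thm:curve}). The dictionary is arbitrary and both laws may be dependent.
\item \emph{The same curve gives the minimax delay.} If $d/\ln\gamma\to c$, the delay is
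asymptotically $\ln\gamma\cdot\sup_t(1-ct)/I(t)$ (Theorem~\ref{thm:delay}). If $d=o(\ln\gamma)$,
no rule has delay $O(\ln\gamma)$. Hence in this model moments of fixed order supply no substitute
for the tilt root.
\item \emph{The order at which moments stop paying is a Fisher information.} For Gaussian white
moments the critical order is $(\cI/2D)\ln\gamma$, whatever the shape and the dependence of the
post-change process. Below it the loss is given by a Donsker--Varadhan functional
(Theorem~\ref{thm:critical}).
\item \emph{Gaussian changes are solved in closed form, also with exact moments.} The curve is an
elementary integral over the spectrum, and the lower bound is realised by explicit streams whose
moments up to order $2d$ are exactly Gaussian (Theorem~\ref{thm:gauss}).
\end{itemize}

\subsection{What is not claimed}

\begin{remark}[Scope]
(i)~The delay statements are of first order, and for some dictionaries one value of $c$ is left
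undecided. (ii)~The post-change law is specified and is independent of the past. (iii)~Outside
Theorem~\ref{thm:gauss} the moments carry a relative tolerance $\gamma^{-o(1)}$ and involve lags
up to $\gamma^{o(1)}$; exact moments at all lags might permit a smaller delay. (iv)~The rule that
attains the bound is a moving-window rule, and no claim is made about its behaviour at small
$\gamma$.
\end{remark}

\subsection{Related work}

Minimax detection over classes of laws has been studied for independent observations
\citep{uvm}, including classes defined by moments \citep{liang,ram}. The e-detectors of
\citet{shin} allow dependence through assumptions on conditional laws, and \citet{cooper}
optimise a mismatched CUSUM over linear feature classes for given dependent laws. \citet{bach}
obtains closed-form lower bounds on divergences from the first two moments of a feature map. In
none of these does the false-alarm guarantee rest on unconditional moments alone. Bounding a
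moment matrix in the semidefinite order is standard in robust optimisation \citep{delage}.

The closest line of work concerns limited independence. \citet{sss} showed that moments of order
proportional to $\ln(1/\delta)$ give Chernoff bounds at level $\delta$. \citet{bun} and
\citet{derksen} proved lower bounds for sums of bits that match up to constants in the exponent,
and \citet{peled} obtained sharp estimates of the probability that all bits equal one. These
results concern one symmetric statistic under an independent nominal law, and their proofs reduce
to polynomials in one variable. That reduction is not available for the processes treated here.

On the hypercube, the link between low degree, concentration on small sets and the Dirichlet form
appears in \citet{friedman} and \citet{polyanskiy}. The low-degree method \citep{kunisky}
measures a polynomial by its \emph{mean} under the alternative, whereas a delay depends on its
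\emph{typical} value. The Fisher divergence enters change detection in \citet{wu}, as the drift
of one particular rule. Here it is a limit on all rules.

\section{Setting and the class of streams}

\subsection{Dictionaries}

A dictionary is a finite or countable list $\varphi_1,\varphi_2,\dots$ of functions of one
observation. Each has an integer degree at least one, and there are finitely many of each degree.
Put $\varphi_0=1$, of degree zero. The space $V_{n,d}$ of \emph{stochastic polynomials} is spanned
by the products $\varphi_{i_1}(x_1)\cdots\varphi_{i_n}(x_n)$ of total degree at most $d$, and
$V_n=\bigcup_dV_{n,d}$. A \emph{sum of squares of degree $d$} is a finite sum $g=\sum_bh_b^2$ with
all $h_b\in V_{n,d}$.

For the \emph{power dictionary}, $\varphi_i(x)=x^i$ with degree $i$, the space $V_{n,d}$ consists
of the ordinary polynomials, and its moment matrix lists the mixed moments up to order $2d$. A
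dictionary of $s$ features as in \citet{zab} is included by giving each feature degree one. The
moment matrix of $V_{1,1}$ then consists of the means and second moments of the features.

\subsection{Model, metrics, assumptions}

Let $Q$ and $P$ be stationary laws of real sequences, with $n$-dimensional marginals $Q_n,P_n$ and
expectations $\Ez,\Eo$. The nominal law $Q$ supplies the values of the in-control moments; the
stream need not follow it.

\begin{assumption}[Nominal law]\label{ass:Q}
The functions $\varphi_0,\varphi_1,\dots$ are linearly independent elements of $L^2(Q_1)$, and for
some $C\ge1$ and all $m,n$,
\[
C^{-1}\,Q_m\otimes Q_n\le Q_{m+n}\le C\,Q_m\otimes Q_n .
\]
\end{assumption}

Independent sequences have $C=1$. Finite Markov chains with positive transition probabilities
satisfy the inequality, and so do the hidden Markov models they drive.

\begin{assumption}[Post-change law]\label{ass:P}
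$P$ is $\rho$-mixing: the maximal correlation $\rho(n)$ between the past and the future $n$ steps
later tends to zero. With $D_n=\Dkl(P_n\|Q_n)$, the rate $D=\lim D_n/n$ lies in $(0,\infty)$.
\end{assumption}

Since $D_{m+n}\ge D_m+D_n-\ln C$, the limit exists and equals $\sup_n(D_n-\ln C)/n$. Write
$r_n=\mathrm dP_n/\mathrm dQ_n$. Both assumptions are in force throughout.

\begin{definition}[In-control class]
For a degree $d$, a span $L$ and a tolerance $\eps\in(0,1)$, the class $\cM(d,L,\eps)$ consists of
all laws $\mu$ of the stream such that
\begin{equation}\label{eq:class}
\bigl|\E_\mu h(x_{j+1},\dots,x_{j+L})^2-\Ez h^2\bigr|\le\eps\,\Ez h^2
\qquad\text{for all }j\ge0,\ h\in V_{L,d}.
\end{equation}
\end{definition}

Thus the moment matrix of each window lies between $1-\eps$ and $1+\eps$ times the nominal one.

\begin{definition}[Minimax delay]\label{def:delay}
Before $\tau$ the stream follows some $\mu\in\cM$, and $(x_\tau,x_{\tau+1},\dots)$ is an
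independent sequence with law $P$. For a stopping time $T$ put
\[
\ADD(T)=\sup_{\mu\in\cM}\ \sup_{\tau\ge1}\ \operatorname*{ess\,sup}\
\E\bigl[(T-\tau+1)^+\mid x_1,\dots,x_{\tau-1}\bigr].
\]
The minimax delay $\ADD^*(\gamma)$ is the infimum of $\ADD(T)$ over the rules with
$\E_\mu T\ge\gamma$ for every $\mu\in\cM$.
\end{definition}

\section{The information curve}\label{sec:curve}

Every $h\in V_m$ has an orthogonal decomposition $h=\sum_jh_{(j)}$ in $L^2(Q_m)$, with
$h_{(j)}\in V_{m,j}\ominus V_{m,j-1}$. For $t\ge0$ put
\begin{equation}\label{eq:Im}
\|h\|_t^2=\sum_je^{tj}\,\Ez h_{(j)}^2,
\qquad
I_m(t)=\sup\Bigl\{\Eo\ln\sum_bh_b^2:\ h_b\in V_m,\ \sum_b\|h_b\|_t^2\le1\Bigr\}.
\end{equation}
The parameter $t$ is the price of one unit of degree. Call the finite sums of squares in
\eqref{eq:Im} \emph{feasible}. The constant $1$ is feasible, and the entropy inequality
\begin{equation}\label{eq:entropy}
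\Eo\ln g\le D_m+\ln\Ez g\qquad(g\ge0)
\end{equation}
gives $0\le I_m(t)\le D_m$. Put $\Delta_m=D-D_m/m+2(\ln C)/m$. Then $\Delta_m\ge(\ln C)/m$ and
$\Delta_m\to0$.

\begin{theorem}[Information curve]\label{thm:curve}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{(The curve.)} The limit $I(t)=\lim_mI_m(t)/m$ exists, and for all $m$ and $t$
\begin{equation}\label{eq:error}
-\frac{\ln C}{m}\le I(t)-\frac{I_m(t)}{m}\le\Delta_m .
\end{equation}
The function $I$ is convex and non-increasing, $I(0)\le D$, and $I(t)\to0$ as $t\to\infty$.
\item[(b)] \emph{(Attainment.)} Put $E(a)=\inf_{t\ge0}\{I(t)+at\}$. For all $a,\eta>0$ there are
sums of squares $g_n$ of degree $\lfloor an\rfloor$ in $n$ observations with $\Ez g_n\le1$ and
\[
P_n\bigl\{\ln g_n\ge n(E(a)-\eta)\bigr\}\to1 .
\]
\item[(c)] \emph{(Converse.)} For $t\ge0$, $\eta\in(0,1)$ and all large $n$ there is a measure
$\tilde P_n\le P_n$ of mass at least $1-\eta$ such that
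\[
\int h^2\,\mathrm d\tilde P_n\le e^{n(I(t)+\eta)+td}\,\Ez h^2
\qquad\text{for all }d\text{ and }h\in V_{n,d}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:curve} contains the proof. By Markov's inequality, part~(c) shows that the
exponent in~(b) cannot be raised, even if the probability is only required to stay away from
zero. The theorem is therefore Stein's lemma, with a strong converse, for polynomials of limited
degree.

If $P$ and $Q$ are both independent, \eqref{eq:error} gives $I=I_1$. For $s$ features this is a
concave maximisation over positive semidefinite matrices of size $s+1$. If both are Markov, then
$\Delta_m=O(1/m)$.

\section{The minimax delay}\label{sec:delay}

For $c>0$ put
\begin{equation}\label{eq:Theta}
\Theta(c)=\sup_{0\le t<1/c}\frac{1-ct}{I(t)} .
\end{equation}

\begin{theorem}[Minimax delay]\label{thm:delay}
Let $\gamma\to\infty$, and let $d,L,\eps$ vary so that
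\[
d/\ln\gamma\to c\in[0,\infty),\qquad L/\ln\gamma\to\infty,\qquad \ln(L/\eps)=o(\ln\gamma).
\]
\begin{enumerate}
\item[(a)] \emph{(Logarithmic delay.)} If $c>0$ and $I(1/c)>0$, then
\[
\ADD^*(\gamma)=(\Theta(c)+o(1))\ln\gamma .
\]
For each $\theta>\Theta(c)$, delay at most $(\theta+o(1))\ln\gamma$ is achieved by
\begin{equation}\label{eq:rule}
T=\inf\{j\ge n:\ g_n(x_{j-n+1},\dots,x_j)\ge4\gamma\},\qquad n=\lceil\theta\ln\gamma\rceil,
\end{equation}
with $g_n$ from Theorem~\ref{thm:curve}(b) for suitable $a$ and $\eta$.
\item[(b)] \emph{(Too few moments.)} If $c=0$, or if $I(t)=0$ for some $t<1/c$, then
$\ADD^*(\gamma)/\ln\gamma\to\infty$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:delay} contains the proof. The only case not covered is that in which $1/c$ is
the smallest zero of $I$.

The least favourable streams have a simple form. They are nominal streams interrupted by rare
bursts that look like the change. Theorem~\ref{thm:curve}(c) says how frequent the bursts can be
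before the moment matrix notices them. A rule that is quick enough to detect the change within
one burst must raise false alarms at about that frequency.

\section{The critical order}\label{sec:critical}

In this section the nominal law is independent. The actual in-control stream and the post-change
process remain dependent. Write $\cE(h)=\sum_jj\,\Ez h_{(j)}^2$ and
\[
F_m=\sup\bigl\{\Eo v:\ v\text{ bounded},\ \Ez[vh^2]\le\cE(h)\text{ for all }h\in V_m\bigr\}.
\]
This has the form of the Legendre-transform density functional of \citet{lieb}, with degree in
the role of kinetic energy. Adding admissible functions on disjoint blocks shows that
$F_{m+n}\ge F_m+F_n$. Hence $F=\lim F_m/m=\sup F_m/m$ exists in $[0,\infty]$.

\begin{theorem}[Critical order]\label{thm:critical}
Let $Q_m=Q_1^{\otimes m}$ for all $m$.
\begin{enumerate}
\item[(a)] \emph{(Any dictionary.)} For $c>0$ one has $\Theta(c)\ge1/D$, with equality if and only
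if $c\ge F/D$.
\item[(b)] \emph{(Markov dictionaries.)} Suppose that $V_1$ is dense in $L^2(Q_1)$ and that the
operators $K_th=\sum_je^{-tj}h_{(j)}$, $t>0$, are given by Markov kernels. Then
\begin{equation}\label{eq:DV}
I_m(t)=D_m-\sup_\phi\Eo\ln\frac{\phi}{K_t\phi},
\qquad F_m=\cE(\sqrt{r_m}),
\end{equation}
where $\phi$ ranges over the positive measurable functions with $K_t\phi<\infty$. Any positive
solution of $\phi\,K_t\phi=r_m$ attains the supremum.
\item[(c)] \emph{(Gaussian moments.)} Let $Q_1=\cN(0,1)$ with the power dictionary, and let
\[
\cI=\lim_m\frac1m\,\Eo|\nabla\ln r_m|^2\in(0,\infty]
\]
be the relative Fisher information rate. Then $I(t)>0$ for every $t$, and in the regime of
Theorem~\ref{thm:delay}
\begin{equation}\label{eq:main}
\ADD^*(\gamma)\sim\frac{\ln\gamma}{D}
\quad\Longleftrightarrow\quad
\lim\frac{2d}{\ln\gamma}\ge\frac{\cI}{2D}.
\end{equation}
\end{enumerate}
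\end{theorem}

Appendix~\ref{app:critical} contains the proof. In~(c), $\Eo|\nabla\ln r_m|^2$ means
$4\Ez|\nabla\sqrt{r_m}|^2$, and is infinite if $\sqrt{r_m}$ is outside the Gaussian Sobolev space.
The supremum in \eqref{eq:DV} is the rate functional of \citet{dv} for the chain $K_t$, and
$\phi K_t\phi=r_m$ is Schr\"odinger's system for transporting $P_m$ to itself.

The logarithmic Sobolev inequality of \citet{gross} says that $\cI\ge2D$. By \eqref{eq:main}, no
change can be detected at the classical speed from Gaussian moments of order below
$(1-o(1))\ln\gamma$. The ratio of the two sides of the inequality is exactly the factor by which a
given change needs more.

\begin{example}[Shape changes]
Let the post-change observations be independent with mean zero, variance one and density $f$, and
let the nominal law be as in~(c). Then $\cI=\int(f')^2/f-1$. For the Laplace density $\cI=1$ and
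$2D=\ln\pi-1$, so the critical order is about $6.9\ln\gamma$. For the uniform density $D$ is finite
and $\cI$ is infinite, so no multiple of $\ln\gamma$ is enough.
\end{example}

\begin{example}[A change of dependence alone]
Let $Q$ be independent uniform signs with the single feature $x$. Then $K_t$ resamples each
coordinate with probability $1-e^{-t}$, and $\cE$ is the sum of the expected variances in single
coordinates. Let $P$ be the symmetric Markov chain with lag-one correlation $\varrho$, where
$0<|\varrho|<1$. Each interior coordinate contributes $\varrho^2/2$ to $\cE(\sqrt{r_m})$, so the
critical degree is $(\varrho^2/2D)\ln\gamma$.
\end{example}

\section{Gaussian changes and exact moments}\label{sec:gauss}

Let $Q$ be standard Gaussian white noise, with the power dictionary. Let $P\ne Q$ be stationary
Gaussian with mean $u$ and a continuous positive spectral density $S$, normalised so that $Q$ has
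$S\equiv1$. Such a process is $\rho$-mixing \citep{kr}. For $s>0$ put
\begin{equation}\label{eq:beta}
\beta=\frac{\sqrt{s^2+\sinh^2t}-\cosh t}{1+s},
\qquad
i(t,s)=\ln\frac{\sqrt{1-\beta^2}}{1+\beta e^{-t}}+\frac{\beta(\beta+e^{-t})}{1-\beta^2}.
\end{equation}

\begin{theorem}[Gaussian changes]\label{thm:gauss}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{(Closed form.)} One has $D=I(0)$ and
\[
I(t)=\frac{u^2}{1+e^t}+\frac1{2\pi}\int_{-\pi}^{\pi}i(t,S(\omega))\,\mathrm d\omega,
\qquad
\cI=u^2+\frac1{2\pi}\int_{-\pi}^{\pi}\frac{(S(\omega)-1)^2}{S(\omega)}\,\mathrm d\omega .
\]
\item[(b)] \emph{(Exact moments.)} Theorem~\ref{thm:delay} and \eqref{eq:main} remain true when
$\cM$ is replaced by the class of streams whose mixed moments of order at most $2d$, at all lags,
equal those of $Q$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:gauss} contains the proof. An invertible causal linear filter preserves both the
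filtration and the degree of a polynomial. Part~(b) therefore applies to any non-degenerate
Gaussian nominal law, with the change specified on its innovations.

\begin{example}[Mean shift and scale change]
For $S\equiv1$ the delay exceeds the classical one by the factor
$D\,\Theta(c)=\frac12\max_{t\ge0}(1-ct)(1+e^t)$, whatever the size of the shift. The critical order
is $\ln\gamma$. Half of that order costs a factor of about $2.6$, and a quarter of it a factor of
about $69$. For the change from $\cN(0,1)$ to $\cN(0,1.5^2)$ the critical order is about
$1.58\ln\gamma$.
\end{example}

\section{Open questions}

\emph{Exact moments for general changes.} With exact moments every non-negative polynomial
certifies a false-alarm bound, and not every such polynomial is a sum of squares. A test case for
extending Theorem~\ref{thm:gauss}(b) is the Gaussian inequality
$\Ez[|\nabla g|^2/g]\le4d\,\Ez g$. It holds for sums of squares of degree $d$. Whether it holds for
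all non-negative polynomials of ordinary degree $2d$ is not decided here.

\emph{Calibration.} The moment matrix has been treated as given. The length of the in-control
record needed to certify the one expectation $\E_\mu g_n$ used by \eqref{eq:rule} remains to be
determined.

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:curve}}\label{app:curve}

\subsubsection{A dual certificate}

\begin{lemma}\label{lem:dual}
For all $m$ and $t\ge0$ there is a measurable $G:\R^m\to(0,\infty)$ with $\ln G\in L^1(P_m)$,
\[
\Eo\ln G=I_m(t),\qquad \Eo[h^2/G]\le\|h\|_t^2\quad\text{for all }h\in V_m .
\]
\end{lemma}

\begin{proof}
The argument is that of the reverse information projection \citep{li,larsson}. Let $\mathbf f$ be
a $\|\cdot\|_t$-orthonormal basis of $V_{m,k}$ that contains $1$. The feasible sums of squares of
degree $k$ are the forms $\mathbf f^{\top}\mathbf A\mathbf f$ with $\mathbf A\succeq0$ and
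$\operatorname{tr}\mathbf A\le1$. They are bounded by $|\mathbf f|^2\ge1$, whose logarithm is
$P_m$-integrable by \eqref{eq:entropy}. By Fatou's lemma the objective is upper semicontinuous on
this compact convex set, so it has a maximiser $G_k$. The values $\Eo\ln G_k$ are non-negative and
increase to $I_m(t)$.

For feasible $g$ of degree $k$ and $0<\lambda\le\frac12$, optimality gives
$\lambda^{-1}\Eo\ln(1-\lambda+\lambda g/G_k)\le0$. Monotone convergence as $\lambda\downarrow0$
yields $\Eo[g/G_k]\le1$. Hence for $k<k'$ and $y=G_k/G_{k'}$,
\[
\Eo[y-1-\ln y]\le\Eo\ln G_{k'}-\Eo\ln G_k\to0\qquad(k\to\infty).
\]
For each $\delta>0$ there is $C_\delta$ with $|\ln y|\le\delta+C_\delta(y-1-\ln y)$. Thus $\ln G_k$
is Cauchy in $L^1(P_m)$; let $\ln G$ be its limit. Fatou's lemma along an almost surely convergent
subsequence, with $g=h^2/\|h\|_t^2$, gives the inequality.
\end{proof}

\subsubsection{Blocks}

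For $n=Mm$ cut the observations into consecutive blocks $y_1,\dots,y_M$ of length $m$. Put
$\bar Q=Q_m^{\otimes M}$ and $\bar P=P_m^{\otimes M}$. Let $(e_\alpha)$ be an orthonormal basis of
$V_m$ in $L^2(Q_m)$ adapted to the degree. The products $\prod_ie_{\alpha_i}(y_i)$ of total degree
at most $d$ form a $\bar Q$-orthonormal basis of $V_{n,d}$. Write $\|\cdot\|_{t,\otimes}$ for the
norm in \eqref{eq:Im} computed under $\bar Q$.

Summation by parts gives
\begin{equation}\label{eq:monotone}
\|h\|_t^2=\Ez h^2+\sum_{j\ge0}\bigl(e^{t(j+1)}-e^{tj}\bigr)\min_{p\in V_{n,j}}\Ez(h-p)^2 ,
\end{equation}
which is monotone and homogeneous in the underlying measure. Assumption~\ref{ass:Q} gives
$C^{-M}\bar Q\le Q_n\le C^M\bar Q$, and therefore $\|h\|_{t,\otimes}^2\le C^M\|h\|_t^2$.

Let $\nu=G^{-1}P_m$, with $G$ from Lemma~\ref{lem:dual}. Every finite Gram matrix of the
$e_\alpha$ under $\nu$ is dominated by $\operatorname{diag}(e^{t\deg e_\alpha})$. Kronecker
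products preserve the order between positive semidefinite matrices, so
\begin{equation}\label{eq:tensor}
\int h^2\,\mathrm d\nu^{\otimes M}\le\|h\|_{t,\otimes}^2\le e^{td}\int h^2\,\mathrm d\bar Q
\qquad(h\in V_{n,d}).
\end{equation}
Finally, $\Lambda=\ln(\mathrm dP_n/\mathrm d\bar P)$ satisfies $\Eo\Lambda^-\le1$ and
\begin{equation}\label{eq:Lambda}
\Eo\Lambda=\Dkl(P_n\|\bar Q)-MD_m\le D_n-MD_m+M\ln C .
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:curve}}

\paragraph{(a) The curve.}
By \eqref{eq:monotone}, the product of feasible sums of squares on two adjacent blocks is feasible
after division by $C$. Hence $I_{m+n}\ge I_m+I_n-\ln C$, and Fekete's lemma gives the limit and the
left half of \eqref{eq:error}.

For feasible $g$ in $n=Mm$ observations, apply Jensen's inequality under $P_n$ to
$ge^{-\Lambda}/\prod_iG(y_i)$. With \eqref{eq:tensor} and \eqref{eq:Lambda},
\[
\Eo\ln g\le MI_m(t)+\Eo\Lambda+\ln\int g\,\mathrm d\nu^{\otimes M}
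\le MI_m(t)+D_n-MD_m+2M\ln C .
\]
Taking the supremum, dividing by $n$ and letting $M\to\infty$ gives the right half.

Monotonicity and $I(0)\le D$ are immediate. Convexity follows from \eqref{eq:support} below, whose
proof does not use it.

For the limit at infinity, split each $h_b$ of a feasible $g$ into its constant term and the rest.
For $\delta>0$ this gives, $P_m$-almost surely,
\[
g\le(1+\delta)(1+g'/\delta)\le(1+\delta)(1+\delta r_m)\bigl(1+g'/(\delta^2r_m)\bigr),
\]
where $g'\ge0$ and $\Ez g'\le e^{-t}$. So
$I_m(t)\le\delta+\Eo\ln(1+\delta r_m)+e^{-t}/\delta^2$. Letting $t\to\infty$ and then $\delta\to0$
shows that $I_m(t)\to0$. By \eqref{eq:error}, $I(t)\to0$ as well.

\paragraph{(b) Attainment.}
The task is to turn a price on the degree into a bound on the degree. Fix $m$. Let $\cA$ be the
set of pairs $(\alpha,\upsilon)$ for which, for some $M$, there is a sum of squares $g$ in $M$
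blocks, of degree at most $\alpha M$, with
\[
\inf g>0,\qquad \int g\,\mathrm d\bar Q\le1,\qquad \int\ln g\,\mathrm d\bar P\ge\upsilon M .
\]
Steps 1 and 2 prove that
\begin{equation}\label{eq:support}
\sup_{(\alpha,\upsilon)\in\cA}(\upsilon-t\alpha)=I_m(t)\qquad(t\ge0).
\end{equation}
The inequality $\le$ follows from Jensen's inequality and \eqref{eq:tensor}, since
$\upsilon M\le MI_m(t)+\ln\int g\,\mathrm d\nu^{\otimes M}\le MI_m(t)+t\alpha M$.

\emph{Step 1: bands of degrees.} Let $g_*$ be feasible for $I_m(t)$, of degree $k$, with
$\Eo\ln g_*$ finite, and fix $\delta\in(0,1)$. Then $\prod_ig_*(y_i)=\sum_bh_b^2$ with
$h_b\in V_{m,k}^{\otimes M}$ and $\sum_b\|h_b\|_{t,\otimes}^2\le1$. Put
$B=\lfloor k/\delta\rfloor+1$. For $0\le l<B$ let $h_{b,l}$ be the $\bar Q$-orthogonal component of
$h_b$ with degrees in $[l\delta M,(l+1)\delta M)$, and put
\[
g^{l}=\tfrac12\Bigl(1+e^{tl\delta M}\sum_bh_{b,l}^2\Bigr).
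\]
This is a sum of squares of degree at most $(l+1)\delta M$, with $g^l\ge\frac12$ and
$\int g^l\,\mathrm d\bar Q\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bands}
\prod_ig_*(y_i)\le2B^2\max_l\,e^{-tl\delta M}g^l .
\end{equation}

\emph{Step 2: one band serves almost all samples.} The maximising $l$ in \eqref{eq:bands} depends
on the sample. We remove that dependence by smoothing, a device related to the semigroup
replacement for the blowing-up lemma in \citet{liu}. Let $A_i$ integrate out $y_i$ under $Q_m$,
and put
\[
\tilde g^l=\prod_{i=1}^M\bigl((1-\delta)\,\mathrm{Id}+\delta A_i\bigr)g^l\ \ge\ (1-\delta)^Mg^l .
\]
If $h=\sum_\alpha e_\alpha(y_i)h_\alpha\in V_{m,k}^{\otimes M}$, with $h_\alpha$ free of $y_i$, then
$A_ih^2=\sum_\alpha h_\alpha^2$ and $h^2\le\kappa(y_i)A_ih^2$. Here
$\kappa=\sum_{\deg e_\alpha\le k}e_\alpha^2\ge1$. So $\tilde g^l$ is again a sum of squares from
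$V_{m,k}^{\otimes M}$, with the same bounds on its degree, infimum and mean, and
\[
\delta A_i\tilde g^l\le\tilde g^l\le\kappa(y_i)A_i\tilde g^l .
\]
Thus $\ln\tilde g^l$ differs from a function free of $y_i$ by at most
$Y_i=\ln(\kappa(y_i)/\delta)$, which is $P_m$-integrable by \eqref{eq:entropy}.

Under the product law $\bar P$, the $i$-th martingale difference of $\ln\tilde g^l$ is therefore at
most $Y_i'=Y_i+\Eo Y_1$ in absolute value. Truncate the differences at a level $R$ and recentre
them. The truncated parts are orthogonal, so
\[
\int\Bigl|\ln\tilde g^l-\int\ln\tilde g^l\,\mathrm d\bar P\Bigr|\,\mathrm d\bar P
\le R\sqrt M+2M\,\Eo[Y_1';\,Y_1'>R].
\]
With $R=M^{1/4}$ this is $o(M)$. The number $B$ of bands does not depend on $M$. So, after taking
logarithms in \eqref{eq:bands}, expectation and maximum can be exchanged at a cost $o(M)$. Some $l$
then satisfies
\[
\frac1M\int\ln\tilde g^l\,\mathrm d\bar P-t(l+1)\delta
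\ge\Eo\ln g_*+\ln(1-\delta)-t\delta-o(1).
\]
Let $M\to\infty$, then $\delta\to0$, and take the supremum over $g_*$. This proves
\eqref{eq:support}.

\emph{Step 3: convexity.} Products over disjoint groups of blocks show that $\cA$ is closed under
rational convex combinations. Its closure $\bar\cA$ is convex, contains $(0,0)$, and is stable
under raising $\alpha$ and lowering $\upsilon$. Let $\alpha_0>0$ and
$(\alpha_0,\upsilon_0)\notin\bar\cA$. A strictly separating line cannot be vertical, and its slope
$t$ is non-negative. By \eqref{eq:support}, $\upsilon_0-t\alpha_0>I_m(t)$. Hence $\bar\cA$ contains
every pair with $\alpha_0>0$ and $\upsilon_0\le\inf_t\{I_m(t)+t\alpha_0\}$.

The function $E$ is finite and concave, hence continuous on $(0,\infty)$. Choose $a'\in(0,a)$ with
$E(a')>E(a)-\eta/5$, and $m$ with $\Delta_m<\eta/5$. By \eqref{eq:error},
$(ma',m(E(a)-2\eta/5))\in\bar\cA$. So there are a fixed $M$ and a fixed sum of squares $g$ in $M$
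blocks, of degree at most $amM$, with
\[
\inf g>0,\qquad\int g\,\mathrm d\bar Q\le1,\qquad
\int\ln g\,\mathrm d\bar P\ge mM(E(a)-3\eta/5).
\]

\emph{Step 4: return to the dependent laws.} For general $n$ put $N=\lfloor n/(mM)\rfloor$ and
\[
g_n=\frac{C^{-NM}}{(NM)!}\sum_{\pi}\prod_{j=0}^{N-1}g\bigl(y_{\pi(jM+1)},\dots,y_{\pi(jM+M)}\bigr),
\]
where $\pi$ runs over the permutations of the first $NM$ blocks. This is a sum of squares of degree
at most $an$, and $\Ez g_n\le1$ by Assumption~\ref{ass:Q}. By Jensen's inequality
$\ln g_n\ge NU_N-NM\ln C$, where $U_N$ is the average of $\ln g$ over ordered $M$-tuples of
distinct blocks.

Now $\ln g$ is a continuous function, bounded below, of the finite vectors of basis functions
evaluated at its $M$ blocks. Since $P$ is mixing, the sequence of blocks is ergodic, and the
empirical law of these vectors converges weakly almost surely. So does its $M$-th power, which
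differs from sampling without replacement by $O(1/N)$ in total variation. The portmanteau theorem
gives $\liminf U_N\ge\int\ln g\,\mathrm d\bar P$ almost surely. As $(\ln C)/m\le\Delta_m$, it
follows that $\liminf n^{-1}\ln g_n\ge E(a)-4\eta/5$ almost surely.

\paragraph{(c) Converse.}
Choose $m$ with $\Delta_m\le\eta^2/20$. Put $M=\lceil n/m\rceil$, and use the block notation for
$Mm$ observations. Let
\[
\Omega=\Bigl\{\Lambda\le\eta n/4,\ \ \sum_i\ln G(y_i)\le MI_m(t)+\eta n/4\Bigr\}.
\]
By \eqref{eq:Lambda} and Markov's inequality for $\Lambda^+$, the first condition fails with
probability at most $4\Delta_m/\eta+o(1)$. By the ergodic theorem the second fails with probability
$o(1)$. So $P_{Mm}(\Omega)\ge1-\eta$ for large $n$.

On $\Omega$ one has $P_{Mm}\le e^{MI_m(t)+\eta n/2}\nu^{\otimes M}$. Let $\tilde P_n$ be the
marginal of $\mathbf 1_\Omega P_{Mm}$ on the first $n$ coordinates. By \eqref{eq:tensor}, for
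$h\in V_{n,d}$,
\[
\int h^2\,\mathrm d\tilde P_n\le\exp\{MI_m(t)+M\ln C+\eta n/2+td\}\,\Ez h^2 .
\]
By \eqref{eq:error}, $MI_m(t)+M\ln C\le Mm(I(t)+2\Delta_m)\le n(I(t)+\eta/2)$ for large $n$.
\qed

\subsection{Proofs for Section~\ref{sec:delay}}\label{app:delay}

\subsubsection{Proof of Theorem~\ref{thm:delay}}

\paragraph{The upper bound.}
Let $I(1/c)>0$, so that $\Theta(c)<\infty$, and fix $\theta>\Theta(c)$. For $t<1/c$,
\[
\theta I(t)+ct\ge1+(\theta-\Theta(c))I(1/c).
\]
On $[1/c,\infty)$ the left side is continuous, exceeds one and tends to infinity. Hence
$\theta E(c/\theta)>1$. Choose $a<c/\theta$ and $\eta>0$ with $\theta(E(a)-\eta)>1$, and take $T$ as
in \eqref{eq:rule}. For large $\gamma$ one has $an\le d$ and $n\le L$.

\emph{False alarms.} For $\mu\in\cM$, \eqref{eq:class} gives $\E_\mu g_n\le2$ in every window. Each
window therefore triggers an alarm with probability at most $1/(2\gamma)$, and the union bound
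gives
\[
\E_\mu T\ge\sum_{j\ge0}\bigl(1-j/(2\gamma)\bigr)^+\ge\gamma .
\]

\emph{Delay.} Let $q(l)$ be the probability under $P$ that none of the windows starting at
$1,\dots,l$ triggers an alarm. Whatever the history, the delay is at most $n+\sum_{l\ge1}q(l)$. By
Theorem~\ref{thm:curve}(b), $q(1)\to0$. For $l\ge2n$, the windows starting in $[1,l]$ and those
starting in $[2l+1,3l]$ are at least $n$ steps apart. So for large $\gamma$,
\[
q(3l)\le q(l)^2+\rho(n)q(l)\le q(l)/6 .
\]
Summing over $l\le2n$ and over the ranges $(2n3^j,2n3^{j+1}]$ gives $\sum_lq(l)\le14nq(1)=o(n)$.
Thus $\ADD(T)\le(\theta+o(1))\ln\gamma$.

\paragraph{The lower bound.}
Fix $t\ge0$, $\theta>0$ and $\eta\in(0,\frac12)$ with
\begin{equation}\label{eq:slack}
\theta(I(t)+\eta)+ct<1,
\end{equation}
and put $n=\lceil\theta\ln\gamma\rceil$. Let $T$ be any rule with $\ADD(T)\le(1-2\eta)n$. We show
that for large $\gamma$ it violates the run-length constraint. Since $Q\in\cM$, Markov's inequality
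gives, for every $\tau$ and $Q$-almost every history,
\begin{equation}\label{eq:quick}
P_n\{\text{continuations for which }T\le\tau+n-1\}\ge2\eta .
\end{equation}

\emph{The stream.} Let $\hat P_n$ be the measure of Theorem~\ref{thm:curve}(c), normalised. Put
\[
\Gamma=2e^{n(I(t)+\eta)+td},\qquad N=\lceil C^4\Gamma(L+n)/\eps\rceil .
\]
Draw a sequence from $Q$ and divide time into epochs of length $N+n+L$. In each epoch choose one of
the first $N$ positions uniformly, and overwrite the $n$ observations that start there by a draw
from $\hat P_n$. All these choices are independent. Call the resulting law $\mu$.

\emph{Its moments.} A window of length $L$ meets at most one burst, and does so with probability
at most $(L+n)/N$. If it meets none, its law is $Q_L$. Suppose that it meets a burst at a given
position, and let $h\in V_{L,d}$. With the other coordinates frozen, $h$ is an element of $V_{n,d}$
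in the coordinates of the burst. So the conditional mean of $h^2$ is at most
$\Gamma\int h^2\,\mathrm d(Q_{\mathrm{out}}\otimes Q_n)$, where $Q_{\mathrm{out}}$ is the nominal
law of the rest of the window.

By Assumption~\ref{ass:Q}, $Q_{\mathrm{out}}$ is at most $C^2$ times the product of its left and
right parts. The product of those two parts with $Q_n$ is at most $C^2$ times the nominal law. The
conditional mean is thus at most $C^4\Gamma\,\Ez h^2$, and
\[
\Bigl(1-\frac{L+n}{N}\Bigr)\Ez h^2\le\E_\mu h^2\le\Bigl(1+\frac{L+n}{N}\,C^4\Gamma\Bigr)\Ez h^2 .
\]
By the choice of $N$, $\mu\in\cM$.

\emph{Its run length.} Condition on the positions of the bursts. The history before a burst has a
law absolutely continuous with respect to $Q$, and the burst is independent of it. By
\eqref{eq:quick}, and because $\tilde P_n$ omits mass at most $\eta$, the rule has stopped by the
end of each burst with conditional probability at least $\eta$. Hence
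$\E_\mu T\le(N+n+L)/\eta$. The right side is $\gamma^{\theta(I(t)+\eta)+ct+o(1)}$, which is
eventually below $\gamma$ by \eqref{eq:slack}.

Letting $\eta\to0$ gives $\liminf\ADD^*(\gamma)/\ln\gamma\ge\theta$ whenever $\theta I(t)+ct<1$ for
some $t$. This is the lower bound in~(a). In~(b) every $\theta$ qualifies; for $c=0$ this uses
$I(t)\to0$.
\qed

\subsection{Proofs for Section~\ref{sec:critical}}\label{app:critical}

\subsubsection{Proof of Theorem~\ref{thm:critical}}

Put $H_m(t)=D_m-I_m(t)$ and $H(t)=D-I(t)$. With $C=1$, \eqref{eq:error} gives
$H(t)=\sup_mH_m(t)/m$. Call $w\ge0$ \emph{admissible} if $\Ez[wh^2]\le\|h\|_t^2$ for all
$h\in V_m$. For admissible $w$ and feasible $g$, \eqref{eq:entropy} gives $\Eo\ln(wg)\le D_m$. By
Lemma~\ref{lem:dual}, $w=r_m/G$ is admissible. Therefore
\begin{equation}\label{eq:dual}
H_m(t)=\max\{\Eo\ln w:\ w\text{ admissible}\}.
\end{equation}
Replacing $w$ by $(\min(w,R)+\delta)/(1+\delta)$ shows that the supremum is unchanged if $w$ is
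required to be bounded and bounded away from zero.

\paragraph{(a) The slope at zero.}
We show that $\sup_{t>0}H_m(t)/t=F_m$. Let $v$ be as in the definition of $F_m$. For small $t$ the
function $1+tv$ is positive, and it is admissible because $1+tj\le e^{tj}$. Hence
$\liminf_{t\to0}H_m(t)/t\ge\Eo v$.

The reverse inequality is the operator monotonicity of the logarithm. Let $w$ be admissible,
bounded and bounded away from zero. For $h\in V_m$ and $s>0$ put $p=\sum_jh_{(j)}/(e^{tj}+s)$. Then
\[
\Ez\frac{h^2}{w+s}\ge2\Ez[hp]-\Ez[(w+s)p^2]\ge\sum_j\frac{\Ez h_{(j)}^2}{e^{tj}+s}.
\]
The formula $\ln y=\int_0^\infty\{(1+s)^{-1}-(y+s)^{-1}\}\,\mathrm ds$ now gives
$\Ez[h^2\ln w]\le t\,\cE(h)$. So $\Eo\ln w\le tF_m$, and $H_m(t)\le tF_m$.

Exchanging the suprema over $m$ and $t$ gives $\sup_{t>0}H(t)/t=F$. The term $t=0$ in
\eqref{eq:Theta} shows that $\Theta(c)\ge1/D$. Equality means that $I(t)\ge D(1-ct)$ for all
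$t\ge0$. Since $H$ is non-decreasing, this is the same as $H(t)\le cDt$ for all $t>0$, that is,
$F\le cD$.

\paragraph{(b) The Markov case.}
By density, a bounded $w\ge0$ is admissible if and only if $\|\sqrt w\,K_{t/2}\|\le1$ on
$L^2(Q_m)$, or equivalently $\|\sqrt w\,K_t\sqrt w\|\le1$.

Let $\phi$ be as stated and put $w=\min(\phi/K_t\phi,R)$. Let $(X,Y)$ be the symmetric pair with
$X\sim Q_m$ and transition kernel $K_t$. The Schur test gives, for $f\in L^2(Q_m)$,
\[
\E\bigl[(\sqrt wf)(X)\,(\sqrt wf)(Y)\bigr]
\le\E\Bigl[(wf^2)(X)\,\frac{\phi(Y)}{\phi(X)}\Bigr]\le\Ez f^2 .
\]
So $w$ is admissible, and letting $R\to\infty$ shows that $\phi/K_t\phi$ is admissible.

Conversely, let $w$ be bounded and admissible, and let $0<\lambda<1$. The series
$\phi=\sum_{j\ge0}(\lambda wK_t)^j1$ converges in $L^2(Q_m)$ and satisfies
$\phi=1+\lambda wK_t\phi$. Thus $\phi/K_t\phi\ge\lambda w$. With \eqref{eq:dual} this proves the
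first identity in \eqref{eq:DV}.

Suppose that $\phi K_t\phi=r_m$, and put $\phi_R=\min(\phi,R)$. For bounded admissible $w$,
\[
\Ez[w(K_t\phi_R)^2]\le\Ez[\phi_RK_t\phi_R]\le1 .
\]
Let $R\to\infty$ and apply Jensen's inequality. This gives
$\Eo\ln w\le\Eo\ln(r_m/(K_t\phi)^2)=\Eo\ln(\phi/K_t\phi)$, so $\phi$ attains the supremum.

For the second identity, take for $h$ the projection of $\sqrt{r_m}$ onto $V_{m,k}$ in the
definition of $F_m$, and let $k\to\infty$. This gives $F_m\le\cE(\sqrt{r_m})$. In the other
direction take $\phi=\sqrt{r_m}+\delta$ and use $\ln y\ge1-1/y$:
\[
tF_m\ge H_m(t)\ge1-\Ez[\sqrt{r_m}\,K_t\sqrt{r_m}]-\delta
=\sum_j(1-e^{-tj})\,\Ez(\sqrt{r_m})_{(j)}^2-\delta .
\]
Let $\delta\to0$, divide by $t$, and let $t\to0$.

\paragraph{(c) The Gaussian case.}
Here $h_{(j)}$ is the Hermite component of degree $j$, $K_t$ is the Ornstein--Uhlenbeck semigroup,
and $\cE(h)=\Ez|\nabla h|^2$. By~(b), $F=\cI/4$. Gross's inequality gives $\cI\ge2D>0$.

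At $t=0$, density forces $w\le1$ for every admissible $w$, so $I_m(0)=D_m$. Choose $m$ with $D_m>0$
and a sum of squares $g$ with $\Ez g=1$ and $\Eo\ln g>0$. For $0<\lambda<1$ the polynomial
$h=1+\lambda(g-1)$ has $\|h\|_t^2=1+O(\lambda^2)$, while $\Eo\ln h^2\ge2\lambda\Eo\ln g$ by
concavity. Taking $\lambda$ small gives $I(t)\ge I_m(t)/m>0$. So Theorem~\ref{thm:delay} covers
every $c$, and \eqref{eq:main} follows from~(a).
\qed

\subsection{Proofs for Section~\ref{sec:gauss}}\label{app:gauss}

\subsubsection{Proof of Theorem~\ref{thm:gauss}}

Rotations preserve $Q_n$ and the degree. We may therefore use coordinates in which
$P_n=\bigotimes_l\cN(u_l,s_l)$. Here $\sum_lu_l^2=nu^2$ and $\min S\le s_l\le\max S$. Fix $t>0$ and
put $\zeta=e^{-t/2}$.

\paragraph{(a) Closed form.}
Consider one coordinate, with law $\cN(u_l,s_l)$. Take $\beta$ from \eqref{eq:beta} at $s=s_l$. It
lies in $(-\zeta^2,1)$ and solves $s_l(1-\beta^2)=(1+\beta\zeta^2)(1+\beta\zeta^{-2})$. Put
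$b=u_l(1-\beta)/(\zeta+\zeta^{-1})$ and
\[
f_z(x)=(1+\beta z^2)^{-1/2}\exp\Bigl\{\frac{x^2}{2}-\frac{(x-bz)^2}{2(1+\beta z^2)}\Bigr\}.
\]
For $z=\zeta^{\pm1}$ this is the density of $\cN(bz,1+\beta z^2)$ against $\cN(0,1)$, so
$K_tf_{1/\zeta}=f_\zeta$. Completing the square shows that the density $r$ of $\cN(u_l,s_l)$ against
$\cN(0,1)$ is
\[
r=\sqrt{1-\beta^2}\;e^{-b^2/(1-\beta)}f_\zeta f_{1/\zeta}.
\]
A multiple of the product of the $f_{1/\zeta}$ over the coordinates thus solves
$\phi K_t\phi=r_n$. Write $W_z$ for the product of the ratios $f_{1/z}/f_z$ over the coordinates.
By Theorem~\ref{thm:critical}(b), $I_n(t)=\Eo\ln(r_n/W_\zeta)$. One coordinate contributes
\[
2\Eo\ln f_\zeta+\tfrac12\ln(1-\beta^2)-\frac{b^2}{1-\beta}=\frac{u_l^2}{1+e^t}+i(t,s_l).
\]
The same formula holds at $t=0$, where $I_n(0)=D_n$ and $i(0,s)=\frac12(s-1-\ln s)$. Also
$\Eo|\nabla\ln r_n|^2=\sum_l\{u_l^2+(s_l-1)^2/s_l\}$.

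Szeg\H{o}'s theorem \citep{gs} states that
$n^{-1}\sum_l\psi(s_l)\to(2\pi)^{-1}\int\psi(S(\omega))\,\mathrm d\omega$ for every continuous
$\psi$ on $[\min S,\max S]$. This gives~(a).

\paragraph{(b) Exact moments.}
The new class contains $Q$ and is contained in every $\cM(d,L,\eps)$, so only the lower bound needs
proof. We continue $W_z$ to complex $z$. Complex time has been used in a similar way for
polynomial inequalities by \citet{ei}.

\emph{Step 1: an analytic family of moments.} For $|z|=1$ define $f_z$ with the principal square
root. Then $f_{1/z}=\overline{f_z}$, so $|W_z|=1$. Put $\sigma(z)=1+\beta^2+2\beta z^2$, which has
positive real part on the closed unit disc. For $|z|=1$ and for $z=\zeta$, Gaussian integration in
one coordinate gives
\[
\Ez\Bigl[e^{\xi x}\,\frac{f_{1/z}}{f_z}\Bigr]
=Z(z)\exp\bigl\{\xi\,\mathsf m(z)+\tfrac12\xi^2\,\mathsf v(z)\bigr\},
\]
where
\[
Z=\frac{1+\beta z^2}{\sqrt\sigma}\,e^{-b^2(1-z^2)/\sigma},\qquad
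\mathsf m=\frac{b(1-\beta)(z^{-1}-z)}{\sigma},\qquad
\mathsf v=\frac{(1+\beta z^2)(1+\beta z^{-2})}{\sigma}.
\]
On the circle the branch of the root is fixed by continuity and $Z(1)=1$, and it is the principal
one. The functions $Z$, $z\mathsf m$ and $z^2\mathsf v$ are holomorphic near the closed disc. The
$j$-th moment is $Z$ times a linear combination of the monomials $\mathsf m^{j-2k}\mathsf v^k$.
Hence, for every real polynomial $p$ of degree at most $2d$ in $n$ variables, the values
$z^{2d}\Ez[pW_z]$ on the circle and at $\zeta$ are those of one function holomorphic near the
closed disc.

\emph{Step 2: a law with Gaussian moments.} Let $\omega_\zeta$ be the harmonic measure of the
circle seen from $\zeta$, and put
\[
U=\int\operatorname{Re}(z^{2d}W_z)\,\mathrm d\omega_\zeta(z)\in[-1,1].
\]
Poisson's formula gives $e^{-td}\Ez[pW_\zeta]=\Ez[pU]$ for each such $p$. So
\[
\mu_n=\bigl(1-U+e^{-td}W_\zeta\bigr)Q_n\ \ge\ e^{-td}W_\zeta\,Q_n
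\]
is a probability law whose moments up to order $2d$ are those of $Q_n$. Independent blocks with law
$\mu_n$ form a stream $\mu$ whose moments up to order $2d$ are those of $Q$ at all lags.

\emph{Step 3: its run length.} Take $\theta,\eta,n$ and $T$ as in \eqref{eq:slack} and
\eqref{eq:quick}. Under $P_n$, $\ln(r_n/W_\zeta)$ is a sum of independent quadratic polynomials of
Gaussian variables. Its mean is $I_n(t)$ and its variance is $O(\sum_l(1+u_l^2))=O(n)$. So for large
$n$ it is at most $n(I(t)+\eta)$ outside a set of probability $\eta$.

By \eqref{eq:quick} and Step 2, the rule has stopped by the end of each block with conditional
probability at least $\eta e^{-td-n(I(t)+\eta)}$. Hence, for large $\gamma$,
\[
\E_\mu T\le\frac n\eta\,e^{td+n(I(t)+\eta)}<\gamma .
\]
By~(a), $I$ is continuous at zero, so the restriction to $t>0$ does not change the supremum in
\eqref{eq:Theta}. The argument ends as in Appendix~\ref{app:delay}.
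\qed

\end{document}
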